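\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dn}{\delta_{\mathbf n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lex}{lex}

\title{Root-$n$ worst-risk minimization at every parameter of a structural equation model with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Data from several shifted environments make it possible to choose a predictor that minimizes the worst risk over future shifts. For structural equation models with random coefficients, Kennerberg and Wit showed that this minimizer is unique and can be estimated consistently outside a Lebesgue null set of parameters, without giving a rate. We remove the null set and obtain the parametric rate. The main result is that, at every parameter, the plug-in minimizer that breaks ties lexicographically has an error of at most a constant times the error in the second moments. It is therefore strongly consistent, and with finite fourth moments it is root-$n$ consistent and has a limit distribution. No uniqueness, rank or constraint qualification is assumed. The tie-breaking matters: the whole plug-in set converges at the rate $n^{-1/2^d}$ for an explicit integer $d$, and whenever this is slower than parametric and the worst risk is positive, it is the exact local minimax rate for the set of minimizers. Finally, we show that the earlier explicit estimator, which uses pairs of environments, is inconsistent on an open set of parameters. We replace it by one that solves $O(k^3\log(kn))$ linear systems for $k$ environments and is root-$n$ consistent everywhere.
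\end{abstract}

\section{Introduction}

A predictor is usually judged by its average error on new data, and most ways of fitting one presume that the new data resemble the old. When the system may be shifted between training and use, a more cautious criterion is the largest risk over a class of plausible shifts. This criterion is only useful if its minimizer can be estimated from the few environments that were actually observed.

\cite{icp} connected causal coefficients with invariance across environments. Anchor regression \citep{anchor}, causal regularization \citep{kania} and the method of \cite{drig} turn this connection into worst-risk guarantees for linear structural equation models (SEMs). \cite{kw23} allowed random coefficients, $k$ shifted environments and shifts of the target. Their worst risk is a maximum of $k$ quadratic functions. Their Theorem~1 states that, outside a Lebesgue null set of second moments, the minimizer is unique, all plug-in minimizers are strongly consistent, and these can be found in an explicit finite list. \cite{kw24} treated other maxima of quadratic risks, including non-convex ones, again outside a null set and without rates.

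More is known from the general theory of minimax estimation. On a compact search space, the distance from a sample solution to the population solution set tends to zero \citep[Theorem~5.9]{sdr}. Under second-order sufficient conditions, solutions move at most linearly with the perturbation and can be differentiated directionally \citep{robinson,bs}. In our problem this classical theory applies when the covariates have non-singular Gram matrices. \cite{ms} derived limit distributions of minimax solutions, assuming a unique solution and further regularity. \cite{guo} obtained fast rates and confidence intervals for a strictly convex group-robust problem.

Two further lines of work supply ideas that we use. The first is lexicographic minimization, which goes back to the strict approximation of \cite{rice} and the nucleolus of \cite{schmeidler}. \cite{diana} applied it to group risks and pointed out that it can be unstable. \cite{abernethy} showed that its standard computation is stable over polytopes but not over general compact convex sets. The second is the theory of H\"older error bounds, where exponents that are powers of $1/2$ were found by \cite{wp} for convex quadratic inequalities and by \cite{sturm} for matrix inequalities; see \cite{eb} for a recent extension. Applied to our problem, such bounds give rates whose exponents can decay geometrically with the size of the system.

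These results leave open whether a worst-risk minimizer can be estimated at the parametric rate without any condition on the parameter. We prove that it can. Section~\ref{sec:sem} recalls the model and its worst risk. In Section~\ref{sec:min} we single out the lexicographic minimizer and attach an integer depth $d$ to each parameter. Section~\ref{sec:est} contains three theorems. Theorem~\ref{thm:main} characterizes uniqueness and gives strong consistency, the rate $n^{-1/2}$ and a limit distribution at every parameter. Theorem~\ref{thm:set} shows that arbitrary plug-in minimizers are also consistent everywhere, but at the rate $n^{-1/2^d}$, and gives matching lower bounds when $d\ge2$. Theorem~\ref{thm:alg} provides an explicit root-$n$ consistent estimator. A new construction is needed here, because the finite list of \cite{kw23} can miss the minimizer when three environments tie. The proofs rest on one feature of least squares: sampling perturbs a second moment matrix but, for large samples, leaves its kernel unchanged.

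\section{Structural equation model with random coefficients}\label{sec:sem}

We use the model of \cite{kw23}. For $0\le i\le k$, the target $Y^{A_i}\in\R$ and the covariates $X^{A_i}\in\R^p$ form a column vector $Z_i=(Y^{A_i},X^{A_i})$ that satisfies
\begin{equation}\label{sem}
Z_i=B(\omega)Z_i+\epsilon_{A_i}+A_i .
\end{equation}
The observational environment has shift $A_0=0$. The random matrix $I-B$ is a.s.\ invertible, the law of $(B,\epsilon_{A_i})$ does not depend on $i$, the vectors $\epsilon_{A_i},A_i,Z_i$ are square integrable, and $\E[\epsilon_{A_i}A_i^T\mid B]=0$. Put $\Sigma_i=\E[Z_iZ_i^T]$ and $G_i=\E[X^{A_i}(X^{A_i})^T]$. Conditioning on $B$ gives
$$\Sigma_i=\Sigma_0+\E\left[(I-B)^{-1}\E[A_iA_i^T\mid B](I-B)^{-T}\right].$$
The parameter space is therefore
$$\Theta=\{\theta=(\Sigma_0,\dots,\Sigma_k):0\preceq\Sigma_0\preceq\Sigma_i,\ 1\le i\le k\}.$$
Every point of $\Theta$ occurs, already for $B=0$ with independent Gaussian noise and shifts. Vectors carry the Euclidean norm, matrices the operator norm, and tuples of matrices the largest norm of their components.

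\subsection{Interpretation of degenerate parameters}

Null subsets of $\Theta$ contain models of real interest. If $B$ is deterministic with zero diagonal and the target is never shifted, then all environments have the same risk at the causal coefficient. If in addition the noise of the target is uncorrelated with the covariates, all $k$ risks are minimized there, with equal values. Singular Gram matrices also arise by design. A treatment that is absent from the observational environment and given in only some of the others makes $G_i$ singular in the remaining ones, and different treatments lead to different kernels. A statement about almost every $\theta$ says nothing about such models.

\subsection{Out-of-sample environments}

An out-of-sample environment is a further solution $(Y^A,X^A)$ of \eqref{sem} under the same assumptions, possibly on a larger probability space. Its risk is $R_A(\beta)=\E[(Y^A-\beta^TX^A)^2]$, and we write $R_O=R_{A_0}$. For $\gamma>0$, let $C^\gamma$ consist of the environments for which some unit vector $w\in\R^k$ satisfies
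\begin{equation}\label{class}
\E[AA^T\mid B]\preceq\gamma\sum_{i=1}^kw_i^2\,\E[A_iA_i^T\mid B]\quad\text{a.s.}
\end{equation}
The following is the worst-risk decomposition of \cite{kw23}, whose $1+\tau$ is our $\gamma$.

\begin{prop}
For every $\beta\in\R^p$,
\begin{equation}\label{f}
\sup_{A\in C^\gamma}R_A(\beta)=f(\beta):=\max_{1\le i\le k}h_i(\beta),\qquad h_i=\gamma R_{A_i}+(1-\gamma)R_O .
\end{equation}
\end{prop}
\begin{proof}
Let $v=(I-B)^{-T}(1,-\beta^T)^T$. For $A\in C^\gamma$, conditioning on $B$ gives
$$R_A(\beta)-R_O(\beta)=\E\left[v^T\E[AA^T\mid B]v\right]\le\gamma\sum_iw_i^2\{R_{A_i}(\beta)-R_O(\beta)\}.$$
Thus $R_A\le f$. The shift $\sqrt\gamma A_i$ has risk $h_i$.
\end{proof}

\cite{kw23} bound the left side of \eqref{class} through the shift $\sum_iw_iA_i$. The two bounds agree when $\E[A_iA_j^T\mid B]=0$ for $i\ne j$. In all cases $f$ is the function to which their Theorem~1 refers, and we study $\cB_\gamma=\arg\min_{\R^p}f$. Note that
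\begin{equation}\label{H}
h_i(\beta)=(1,-\beta^T)H_i(1,-\beta^T)^T,\qquad H_i=\Sigma_0+\gamma(\Sigma_i-\Sigma_0),
\end{equation}
and that $(1\wedge\gamma)\Sigma_i\preceq H_i\preceq(1\vee\gamma)\Sigma_i$. In particular $h_i\ge0$ and $\ker H_i=\ker\Sigma_i$.

\section{The lexicographic worst-risk minimizer}\label{sec:min}

Our proofs remove environments and restrict to subspaces, so we work slightly more generally. A \emph{family} is a finite collection $h=(h_i)_{i\in J}$ of non-negative polynomials of degree at most two on a Euclidean space $U$. Let $Q_i\succeq0$ be half the Hessian of $h_i$, and set
$$K_i=\ker Q_i,\qquad K_S=\bigcap_{i\in S}K_i,\qquad K_\emptyset=U,\qquad N=K_J .$$
A non-negative affine function is constant. Hence $h_i$ is constant along $K_i$, and its gradient is orthogonal to $K_i$. For the family in \eqref{f} we have $K_i=\ker G_i$.

Sort the values $h_i(x)$ in decreasing order. A \emph{lexicographic minimizer} makes the first value as small as possible, subject to this the second, and so on.

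\begin{prop}\label{prop:lex}
Let $h$ be a family.
\begin{itemize}
\item[1)] Its lexicographic minimizers form one coset of $N$. We denote the element orthogonal to $N$ by $\lex(h)$.
\item[2)] Let $J\ne\emptyset$, $f=\max_ih_i$, $f^*=\min f$, $x^*=\lex(h)$, $\cI=\{i:h_i(x^*)=f^*\}$ and $T=K_\cI$. Then
\begin{equation}\label{argmin}
\arg\min f=\{x\in x^*+T:h_i(x)\le f^*\text{ for all }i\notin\cI\}.
\end{equation}
This set is a single point if and only if $T=\{0\}$.
\end{itemize}
\end{prop}
\begin{proof}
For $J=\emptyset$ every point is a minimizer and $\lex(h)=0$. Otherwise let $F_m$ be the sum of the $m$ largest $h_i$. These functions are convex and constant along $N$, and lexicographic minimization is the successive minimization of $F_1,\dots,F_{|J|}$. On $N^\perp$ the quadratic $F_{|J|}=\sum_ih_i$ is strongly convex, and $F_1\ge F_{|J|}/|J|$. The successive sets of minimizers in $N^\perp$ are thus non-empty, compact and convex, and the last is a point.

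For 2), let $x$ minimize $f$ and put $z=(x+x^*)/2$. Then
$$h_i(z)=\tfrac12h_i(x)+\tfrac12h_i(x^*)-\tfrac14(x-x^*)^TQ_i(x-x^*)\le f^*,$$
and equality requires both $i\in\cI$ and $x-x^*\in K_i$. Since $x^*$ is lexicographically minimal, equality holds for at least $|\cI|$ indices. So $x-x^*\in T$. The reverse inclusion holds because the $h_i$ with $i\in\cI$ are constant along $T$. Finally, the set \eqref{argmin} contains a neighbourhood of $x^*$ in $x^*+T$.
\end{proof}

We write $\beta_\gamma=\lex(h)$ for the family in \eqref{f}. It always belongs to $\cB_\gamma$, so it is the usual worst-risk minimizer whenever that is unique.

Next we measure how weakly $f$ determines its minimizers. Let $g_i=\nabla h_i(x^*)$. Optimality of $x^*$ means that the polytope of multipliers
$$\Lambda=\Big\{\lambda\in[0,\infty)^{\cI}:\sum_i\lambda_i=1,\ \sum_i\lambda_ig_i=0\Big\}$$
is non-empty. Given $\lambda\in\Lambda$, start from $S_1=\{i:\lambda_i>0\}$ and define
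\begin{equation}\label{cones}
M_j=\{u\in K_{S_j}:g_i^Tu\le0\text{ for all }i\in\cI\},\qquad S_{j+1}=\{i\in\cI:g_i\perp M_j\}.
\end{equation}
Since $g_i\perp K_i$, the sets $S_j$ increase, and the cones $M_j$ decrease and contain $T$. The \emph{depth} is
$$d=\max_{\lambda\in\Lambda}\,\min\{j\ge1:M_j=T\}.$$
This definition is modelled on the singularity degrees of \cite{wp} and \cite{sturm}. It starts from the support of a single, least favourable multiplier, because sampling error decides which of the tied environments become the worst ones.

\begin{prop}\label{prop:depth}
For every $\theta\in\Theta$ we have $d\le\min(k,p+1)$. If $G_1,\dots,G_k$ are non-singular, then $d=1$.
\end{prop}
\begin{proof}
Suppose $M_j\ne T$, and choose $u_j\notin T$ in the relative interior of $M_j$. A linear form that is non-positive on $M_j$ and vanishes at $u_j$ vanishes on $M_j$. Therefore
\begin{equation}\label{strict}
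g_i^Tu_j<0\qquad(i\in\cI\setminus S_{j+1}).
\end{equation}
If $u_j$ were in $K_{S_{j+1}}$, then $x^*+tu_j$ would minimize $f$ for small $t>0$, contrary to \eqref{argmin}. So $S_{j+1}$ is strictly larger than $S_j$, and $M_{j+1}$ spans a strictly smaller space than $M_j$. This can happen at most $\min(k-1,p)$ times. In the non-singular case $M_1=T=\{0\}$.
\end{proof}

\begin{example}\label{ex}
Every depth occurs, even when the minimizer is unique. Let $k\ge2$, $p=k-1$ and $B=0$, and let the noise be standard normal in the target and zero in the covariates. Choose centred Gaussian shifts such that $h_i=1+\gamma q_i$, where
$$q_1=1,\qquad q_2=1+\beta_1^2,\qquad q_i=(1-\beta_{i-2})^2+\beta_{i-1}^2\quad(3\le i\le k).$$
The conditions $q_i\le1$ force $\beta_1=0$, then $\beta_2=0$, and so on. Hence $\cB_\gamma=\{0\}$. For $\lambda=(1,0,\dots,0)$ we find $S_j=\{1,\dots,j\}$ and
$$M_j=\{u:u(l)=0\text{ for }l<j,\ u(l)\ge0\text{ for }l\le k-2\}.$$
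Thus $d=k=p+1$.
\end{example}

\section{Estimation of the worst-risk minimizer}\label{sec:est}

In environment $i$ we observe the first $n_i$ terms of an i.i.d.\ sequence with the law of $Z_i$. Unless stated otherwise, the dependence between environments is arbitrary. Let $n=\min_in_i$, let $\hat\theta=(\hat\Sigma_0,\dots,\hat\Sigma_k)$ collect the uncentred sample second moments, and put
$$\dn=\|\hat\theta-\theta\|.$$
Then $\dn\to0$ a.s.\ as $n\to\infty$, and $\dn=O_\P(n^{-1/2})$ if the $Z_i$ have finite fourth moments.

Any tuple $\vartheta$ of symmetric matrices defines quadratics through \eqref{H}. Let $\cB_\gamma(\vartheta)$ be the set of minimizers of their maximum. Let $\beta_\gamma(\vartheta)$ be given by $\lex$ if they are all non-negative, and let it be $0$ otherwise. Our estimator and the plug-in set are
$$\hat\beta_\gamma=\beta_\gamma(\hat\theta),\qquad\hat\cB_\gamma=\cB_\gamma(\hat\theta).$$
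Neither involves a tuning parameter or a bound on the search space.

\subsection{Root-$n$ consistency at every parameter}

\begin{thm}\label{thm:main}
Let $\theta\in\Theta$ and $\gamma>0$ be arbitrary.
\begin{itemize}
\item[1)] $\cB_\gamma$ contains $\beta_\gamma$, and $|\cB_\gamma|=1$ if and only if $\sum_{i\in\cI}G_i$ is non-singular.
\item[2)] There are $C,\delta_0>0$, depending only on $\theta$ and $\gamma$, such that a.s., whenever $\dn\le\delta_0$, we have $\hat\beta_\gamma\in\hat\cB_\gamma$ and
$$\|\hat\beta_\gamma-\beta_\gamma\|\le C\dn .$$
Hence $\hat\beta_\gamma\to\beta_\gamma$ a.s., and $\hat\beta_\gamma-\beta_\gamma=O_\P(n^{-1/2})$ under finite fourth moments.
\item[3)] Suppose the fourth moments are finite, the samples are independent, and each $n/n_i$ has a positive limit. Let $W$ be the Gaussian limit of $\sqrt n(\hat\theta-\theta)$. Then
$$\sqrt n(\hat\beta_\gamma-\beta_\gamma)\ \rightsquigarrow\ \lim_{t\downarrow0}\frac{\beta_\gamma(\theta+tW)-\beta_\gamma(\theta)}{t}$$
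in distribution, and the limit on the right exists a.s.
\end{itemize}
\end{thm}

The complete proof is in Appendix~\ref{app:main}. We describe its structure here.

\begin{proof}[Outline of the proof]
Observations lie in the range of their second moment matrix. For small $\dn$ the empirical quadratics are therefore non-negative and have the same kernels $K_i$ as the true ones. Linearizing the empirical problem at $\beta_\gamma$ gives a linear program whose dual solution is a vertex of $\Lambda$, with support $S$ say. This program determines the empirical optimal value up to $O(\dn^2)$. It follows that every empirical minimizer is within $O(\dn)$ of $\beta_\gamma$ in the directions orthogonal to $K_S$.

Along $K_S$ the environments in $S$ have constant risk. The remaining component of $\hat\beta_\gamma$ is thus the lexicographic minimizer of a problem with fewer environments. That problem is again perturbed by only $O(\dn)$, so induction loses nothing in the rate. For 3), we show that the bounded semialgebraic difference quotients converge in almost every direction, in a sense strong enough for the delta method.
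\end{proof}

The constant has to depend on $\theta$. For instance, if $h_1=2+(\beta-a)^2$ and $h_2=2+(\beta+a)^2$ with $a>0$, then adding $s\in[0,4a^2]$ to $h_1$ moves the minimizer by $s/(4a)$. One can nevertheless do inference without knowing the constant. Below, $\Sigma_i^+$ is the Moore--Penrose inverse, and centred Gaussian data satisfy the assumption with $\kappa=(p+1)(p+3)$.

\begin{cor}\label{cor}
Suppose $\E[(Z_i^T\Sigma_i^+Z_i)^2]\le\kappa$ for all $i$. For $\alpha\in(0,1)$ put $a=\{(k+1)\kappa/(\alpha n)\}^{1/2}$. For every $\theta\in\Theta$ and all sample sizes, the region
$$\left\{\beta_\gamma(\vartheta):\vartheta=(\Sigma_i')_i\in\Theta,\ (1-a)\Sigma_i'\preceq\hat\Sigma_i\preceq(1+a)\Sigma_i'\text{ for all }i\right\}$$
contains $\beta_\gamma$ with probability at least $1-\alpha$. At every $\theta$ its diameter is $O_\P(n^{-1/2})$.
\end{cor}

\subsection{The exact rate of the plug-in set}

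\cite{kw23} allow any element of $\hat\cB_\gamma$ as an estimator. The next theorem removes the null set from that statement as well, and determines the cost of an arbitrary choice. We write $d_H$ for the Hausdorff distance.

\begin{thm}\label{thm:set}
Let $\theta\in\Theta$ and $\gamma>0$ be arbitrary, with depth $d$.
\begin{itemize}
\item[1)] There are $C,\delta_0>0$, depending only on $\theta$ and $\gamma$, such that a.s., whenever $\dn\le\delta_0$,
$$d_H(\hat\cB_\gamma,\cB_\gamma)\le C\dn^{1/2^{d-1}},$$
and $\hat\cB_\gamma=\cB_\gamma$ if $f^*=0$. Thus $d_H(\hat\cB_\gamma,\cB_\gamma)\to0$ a.s., and it is $O_\P(n^{-1/2^d})$ under finite fourth moments.
\item[2)] Suppose $f^*>0$ and $d\ge2$, and let the samples be independent, centred Gaussian and of common size $n$. There is $c>0$ such that
$$\liminf_{n\to\infty}\P_\theta\Big(\sup_{\beta\in\hat\cB_\gamma}\dist(\beta,\cB_\gamma)\ge c\,n^{-1/2^d}\Big)>0 .$$
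Moreover, there are $\theta_n\in\Theta$ with $\|\theta_n-\theta\|=O(n^{-1/2})$ such that, for large $n$, every set estimator $\tilde\cB$ satisfies
$$\max_{\vartheta\in\{\theta,\theta_n\}}\P_\vartheta\left(d_H(\tilde\cB,\cB_\gamma(\vartheta))\ge c\,n^{-1/2^d}\right)\ge\frac14 .$$
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:set}. In Example~\ref{ex} the minimizer is unique, and yet with non-vanishing probability some plug-in minimizer has an error of order $n^{-1/2^k}$. On the same data $\hat\beta_\gamma$ has error $O_\P(n^{-1/2})$.

\subsection{An explicit, root-$n$ consistent approximation}

The explicit estimator in Theorem~1 of \cite{kw23} chooses among two kinds of candidates: stationary points of one empirical $h_i$, and solutions of Lagrange equations
$$(1-\lambda)\nabla\hat R_{A_i}(\beta)+\lambda\nabla\hat R_{A_j}(\beta)=0,\qquad i\ne j,$$
where $\hat R_{A_i}$ is the empirical risk. These candidates do not suffice, even generically.

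\begin{prop}\label{prop:pairs}
Let $p=2$, $k=3$ and $\gamma=1$. There are $r>0$ and a non-empty open set $O$ in the interior of $\Theta$ such that, for each true parameter in $O$, a.s.\ for large $n$ all these candidates are at distance at least $r$ from the unique minimizer.
\end{prop}
\begin{proof}
Let $b_1,b_2,b_3\in\R^2$ be unit vectors with sum zero, and take
$$\Sigma_0=\tfrac14I,\qquad\Sigma_i=\begin{pmatrix}2&b_i^T\\b_i&I\end{pmatrix}.$$
The least eigenvalue of $\Sigma_i$ is $(3-\sqrt5)/2>1/4$, so this $\theta$ is interior to $\Theta$. Here $h_i=R_{A_i}=1+\|\beta-b_i\|^2$ and the minimizer is $0$. The gradients $-2b_i$ at $0$ are pairwise linearly independent. By continuity, they remain so for $\|\beta\|\le2r$ and all parameters in an open neighbourhood $O$ of $\theta$, for some $r>0$. At a candidate, two of the empirical gradients are linearly dependent. So every candidate has norm above $2r$ when $\hat\theta\in O$. By \eqref{calm} in the appendix, we can shrink $O$ so that the minimizer has norm below $r$ throughout $O$. For a true parameter in $O$, a.s.\ $\hat\theta\in O$ for large $n$.
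\end{proof}

We search instead over weights on all environments. Let $\hat h_i$ be the empirical quadratics, assumed non-negative; otherwise the estimator is set to $0$. For a point $b$, a subspace $U$ and a probability vector $\lambda$ on an index set $J$, put
\begin{equation}\label{dual}
D(\lambda)=\min_{u\in U}\sum_{j\in J}\lambda_j\hat h_j(b+u).
\end{equation}
One linear system gives a minimizer $u$, the value $D(\lambda)$ and the supergradient $(\hat h_j(b+u))_j$ of the concave function $D$. So $D$ can be maximized by bisection when $|J|=2$ and by the ellipsoid method in general. Algorithm~\ref{alg} does this to relative accuracy $\eta$, fixes the predictions in the environment with the largest weight, and repeats. Using dual weights to detect a binding objective is familiar from max--min fair allocation \citep{nace}. Here we fix that environment's predictions, which is a linear constraint, rather than a bound on its risk.

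\begin{thm}\label{thm:alg}
For every $\theta\in\Theta$ and $\gamma>0$ there are $C,\delta_0>0$ such that a.s., whenever $\dn+\sqrt\eta\le\delta_0$, every output $\bar\beta_\gamma$ of Algorithm~\ref{alg} satisfies
$$\|\bar\beta_\gamma-\beta_\gamma\|\le C(\dn+\sqrt\eta).$$
For $\eta=1/n$ it is strongly consistent, and root-$n$ consistent under finite fourth moments. It then requires $k$ kernel computations and $O(k^3\log(kn))$ linear systems of size at most $p$, with an absolute implied constant.
\end{thm}

The linear algebra is understood to be exact. The proof is in Appendix~\ref{app:alg}.

\begin{algorithm}\label{alg}
Fix $\eta\in(0,1)$. Start with $b=0$, $U=\R^p$ and $J=\{1,\dots,k\}$, and repeat the following until $J$ is empty.
\begin{itemize}
\item Find $\lambda$ with $D(\lambda)\ge(1-\eta)\max D$, and a corresponding minimizer $u$ in \eqref{dual}.
\item Choose $i\in J$ with the largest $\lambda_i$. Let $L$ be the intersection of $U$ with the kernel of the Hessian of $\hat h_i$, and let $P_L$ be the orthogonal projection onto $L$.
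\item Replace $(b,U,J)$ by $(b+u-P_Lu,\ L,\ J\setminus\{i\})$.
\end{itemize}
Return $\bar\beta_\gamma=b$.
\end{algorithm}

\section{Conclusions}

A worst-risk minimizer of an SEM with random coefficients can be estimated at the parametric rate for every value of the second moments. It suffices to break ties lexicographically. The resulting estimator has a limit distribution, and an approximation built from linear systems keeps its rate. The plug-in set is also consistent everywhere, but its rate depends on the depth and can be as slow as $n^{-1/2^{\min(k,p+1)}}$. Our rates hold for each fixed parameter, with $p$ and $k$ fixed. We have not determined how the constants grow with these dimensions, and the limit distribution is established for $\hat\beta_\gamma$ only, not for its approximation.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We begin with five deterministic lemmas. A family $h'$ is a \emph{$\delta$-perturbation} of $h$ if it has the same index set, space and kernels $K_i$, and the constant, linear and quadratic coefficients of each $h_i'-h_i$ have norm at most $\delta$. Primes mark quantities that belong to $h'$. The positive constants $c,C$ may change from line to line. They depend only on the unperturbed problem, as does the meaning of ``small $\delta$''.

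We use the bound of \cite{hoffman}: for finitely many vectors $a_l$ there is a constant $C$ such that every non-empty polyhedron $P=\{x:a_l^Tx\le b_l\text{ for all }l\}$ satisfies
$$\dist(x,P)\le C\max_l(a_l^Tx-b_l)_+\quad\text{for all }x,$$
with $C$ independent of the numbers $b_l$.

Call a tuple $E=(E_0,\dots,E_k)$ of symmetric matrices \emph{admissible} if $\ker\Sigma_i\subset\ker E_i$ for all $i$. The admissible tuples form a linear space.

\begin{lemma}\label{lem:adm}
If $E$ is admissible and $\|E\|$ is small, the matrices $H_i'$ defined by $\theta+E$ are positive semidefinite with $\ker H_i'=\ker H_i$, and they give a $C\|E\|$-perturbation of the family \eqref{f}. Almost surely, $\hat\theta-\theta$ is admissible for all sample sizes.
\end{lemma}
\begin{proof}
We have $H_i'=H_i+\gamma E_i+(1-\gamma)E_0$ and $\ker H_i=\ker\Sigma_i\subset\ker\Sigma_0$. So the symmetric matrix $H_i'$ vanishes on $\ker H_i$. For small $\|E\|$ it is positive definite on the orthogonal complement. The identity $K_i=\{x:(0,x)\in\ker H_i\}$ and its primed version give $K_i'=K_i$. Finally, $v\in\ker\Sigma_i$ implies $\E[(v^TZ_i)^2]=0$. Applying this to a basis of the kernel shows that a.s.\ every observation is orthogonal to $\ker\Sigma_i$.
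\end{proof}

The next lemma uses the linearized program that is standard in sensitivity analysis \citep[Chapter~4]{bs}. Preservation of the kernels takes the place of a second-order condition.

\begin{lemma}\label{lem:first}
Let $J\ne\emptyset$ and let $h'$ be a $\delta$-perturbation of $h$, with $\delta$ small. There is a vertex $\lambda$ of $\Lambda$, with support $S$, such that every minimizer $x'$ of $f'$ satisfies $\dist(x'-x^*,K_S)\le C\delta$.
\end{lemma}
\begin{proof}
For $i\in\cI$ write
\begin{equation}\label{expand}
h_i'(x^*+x)=f^*+\xi_i+(g_i+e_i)^Tx+x^TQ_i'x,\qquad|\xi_i|+\|e_i\|\le C\delta .
\end{equation}
By linear programming duality,
$$v:=\max_{\lambda\in\Lambda}\sum_i\lambda_i\xi_i=\min_{x\in U}\max_{i\in\cI}(\xi_i+g_i^Tx),$$
and $|v|\le C\delta$. The system $g_i^Tx\le v-\xi_i$, $i\in\cI$, is thus feasible, and the origin violates it by at most $C\delta$. By Hoffman's bound it has a solution $x_0$ with $\|x_0\|\le C\delta$. Now \eqref{expand} gives $h_i'(x^*+x_0)\le f^*+v+C\delta^2$ for $i\in\cI$. The same inequality holds for $i\notin\cI$ and small $\delta$, because $h_i(x^*)<f^*$. Hence
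\begin{equation}\label{value}
\min f'\le f^*+v+C\delta^2 .
\end{equation}

Let $\lambda$ be a vertex that attains $v$, and let $y$ be the component of $x'-x^*$ orthogonal to $K_S$. The matrix $\sum_i\lambda_iQ_i$ has kernel $K_S$, and there are finitely many vertices. So $y^T(\sum_i\lambda_iQ_i')y\ge c\|y\|^2$ for small $\delta$. The $h_i'$ with $i\in S$ are constant along $K_S$, and $\sum_i\lambda_ig_i=0$. Therefore
$$\min f'\ge\sum_i\lambda_ih_i'(x')=\sum_i\lambda_ih_i'(x^*+y)\ge f^*+v-C\delta\|y\|+c\|y\|^2 .$$
Comparison with \eqref{value} gives $\|y\|\le C\delta$.
\end{proof}

For $S\subset J$ and $a\in U$, let $h^{S,a}$ be the family $(h_j(a+\cdot))_{j\in J\setminus S}$ on the space $K_S$.

\begin{lemma}\label{lem:restrict}
Let $h$ be a family, $S\subset J$, $L=K_S$, $x^*=\lex(h)$ and $a=x^*-P_Lx^*$.
\begin{itemize}
\item[1)] $\lex(h^{S,a})=P_Lx^*$.
\item[2)] If $h'$ is a $\delta$-perturbation of $h$ and $\|a'-a\|\le\delta\le1$, then $(h')^{S,a'}$ is a $C\delta$-perturbation of $h^{S,a}$.
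\end{itemize}
\end{lemma}
\begin{proof}
To compare two sorted vectors of equal length lexicographically, find the largest number that occurs in them with different multiplicities. The vector with fewer copies of it is the smaller one. Deleting common entries therefore does not affect the comparison. The $h_i$ with $i\in S$ are constant on $a+L$, which contains $x^*$. Hence $P_Lx^*$ is a lexicographic minimizer of $h^{S,a}$.

Since $Q_j\succeq0$, the restricted quadratics have kernels $K_j\cap L$, and their common kernel is $N$. Both $x^*$ and $a$ are orthogonal to $N\subset L$, so $P_Lx^*$ is too. This proves 1). For 2), both restricted families have kernels $K_j\cap L$, and their coefficients are polynomial functions of the base point and the original coefficients.
\end{proof}

\begin{lemma}\label{lem:calm}
For every family $h$ there are $C,\delta_0>0$ such that $\|\lex(h')-\lex(h)\|\le C\delta$ for every $\delta$-perturbation $h'$ with $\delta\le\delta_0$.
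\end{lemma}
\begin{proof}
We use induction on $|J|$, for all spaces $U$ at once. If $J=\emptyset$, both points are $0$. Otherwise let $x'=\lex(h')$, which minimizes $f'$. Take the non-empty set $S$ from Lemma~\ref{lem:first}, and put
$$L=K_S,\qquad a=x^*-P_Lx^*,\qquad a'=x'-P_Lx'.$$
Then $\|a'-a\|\le C\delta$. By Lemma~\ref{lem:restrict}, the family $(h')^{S,a'}$ is a $C\delta$-perturbation of $h^{S,a}$. Part 1) of that lemma, applied to both $h'$ and $h$, identifies their lexicographic minimizers as $P_Lx'$ and $P_Lx^*$. The induction hypothesis gives $\|P_Lx'-P_Lx^*\|\le C\delta$.

The set $S$ depends on $h'$, but $h^{S,a}$ depends only on $h$ and $S$. Only finitely many families occur, so the constants can be chosen independently of $h'$.
\end{proof}

A bound at one point does not give the differentiability that the usual delta method requires. We obtain a substitute from three standard facts about semialgebraic sets \citep[Chapters~3 and~4]{vdd}.
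\begin{itemize}
\item[(a)] If $A\neq\emptyset$, then $\dim(\bar A\setminus A)<\dim A$.
\item[(b)] A semialgebraic map on a non-empty open subset of $\R^l$ has a graph of dimension $l$, and its discontinuities lie in a semialgebraic set of dimension less than $l$.
\item[(c)] If $A\subset\R^m\times\R^p$ has dimension at most $m$, the points of $\R^m$ over which $A$ has an infinite fibre form a semialgebraic set of dimension less than $m$.
\end{itemize}
A semialgebraic subset of $\R^m$ of dimension less than $m$ is Lebesgue null.

\begin{lemma}\label{lem:semi}
Let $m\ge1$ and let $\phi:\R^m\times(0,1)\to\R^p$ be semialgebraic, with $\|\phi(E,t)\|\le C\|E\|$. Then for almost every $E$ the joint limit $\lim_{E'\to E,\,t\downarrow0}\phi(E',t)$ exists.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the graph of $\phi$. By (a) and (b), the set $A=\{(E,y):(E,0,y)\in\bar\Gamma\}$ has dimension at most $m$. Its fibre $A_E$ is the set of cluster values of $\phi$ at $(E,0)$. By (c), it is finite for almost every $E$.

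The discontinuities of $\phi$ lie in a semialgebraic set $\Delta\subset\R^m\times(0,1)$ of dimension at most $m$. By (a), $(E,0)\notin\bar\Delta$ for almost every $E$.

Fix $E$ with both properties. For small $r$, the map $\phi$ is bounded and continuous on the convex set $O_r=\{(E',t):\|E'-E\|<r,\ 0<t<r\}$. Thus $A_E=\bigcap_r\overline{\phi(O_r)}$ is a decreasing intersection of non-empty compact connected sets, and so it is non-empty and connected. Being finite, it is one point. A bounded map with a single cluster value converges.
\end{proof}

\subsection*{Part 1: Existence and uniqueness of the minimizer}
This is Proposition~\ref{prop:lex}, since $T=\bigcap_{i\in\cI}\ker G_i=\ker\sum_{i\in\cI}G_i$.

\subsection*{Part 2: The rate}
Lemmas~\ref{lem:adm} and~\ref{lem:calm} give $C,\delta_0>0$ such that
\begin{equation}\label{calm}
\|\beta_\gamma(\theta+E)-\beta_\gamma(\theta)\|\le C\|E\|\qquad\text{for admissible $E$ with }\|E\|\le\delta_0 .
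\end{equation}
For these $E$ the quadratics form a family, so $\beta_\gamma(\theta+E)\in\cB_\gamma(\theta+E)$. Take $E=\hat\theta-\theta$.

\subsection*{Part 3: The limit distribution}
Let $V_i$ be the range of the covariance operator of $Z_iZ_i^T$, which is the smallest linear space that a.s.\ contains $Z_iZ_i^T-\Sigma_i$. Then $V=V_0\times\dots\times V_k$ consists of admissible tuples, and $W_n=\sqrt n(\hat\theta-\theta)\in V$ a.s. If $V=\{0\}$, there is nothing to prove. Otherwise, by independence and the positive limits of $n/n_i$, the limit $W$ has a density on $V$.

For $E\in V$ and $0<t<1$, define
$$\phi(E,t)=\frac{\beta_\gamma(\theta+tE)-\beta_\gamma(\theta)}{t}\quad\text{if }t\|E\|\le\delta_0,\qquad\phi(E,t)=0\quad\text{otherwise}.$$
Being the lexicographic minimizer of least norm is a first-order statement about polynomial inequalities. So $\phi$ is semialgebraic by the Tarski--Seidenberg theorem. The same reasoning shows that $\hat\beta_\gamma$ is measurable. By \eqref{calm} and Lemma~\ref{lem:semi}, the joint limit $\Psi(E)$ of $\phi$ at $(E,0)$ exists on a set that contains $W$ a.s. The extended continuous mapping theorem \citep[Theorem~18.11]{vdv} gives $\phi(W_n,n^{-1/2})\rightsquigarrow\Psi(W)$. With probability tending to one, the left side equals $\sqrt n(\hat\beta_\gamma-\beta_\gamma)$. This completes the proof of Theorem~\ref{thm:main}. \qed

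\begin{proof}[Proof of Corollary~\ref{cor}]
The squared Frobenius norm of $(\Sigma_i^+)^{1/2}(\hat\Sigma_i-\Sigma_i)(\Sigma_i^+)^{1/2}$ has mean at most $\kappa/n$. By Markov's inequality, all $k+1$ norms are at most $a$ with probability at least $1-\alpha$. On that event $\vartheta=\theta$ meets the constraints, since $\hat\theta-\theta$ is admissible.

If $a\le1/2$, any $\vartheta$ that meets the constraints has $\Sigma_i'\preceq2\hat\Sigma_i$ and $\|\Sigma_i'-\hat\Sigma_i\|\le2a\|\hat\Sigma_i\|$. Hence $\vartheta-\theta$ is admissible, with norm at most $2a\|\hat\theta\|+\dn=O_\P(n^{-1/2})$. Now apply \eqref{calm}.
\end{proof}

\section{Proof of Theorem \ref{thm:set}}\label{app:set}

Throughout, $h$ is the family \eqref{f} and $x^*=\beta_\gamma$.

\subsection*{Part 1: The upper bound}
If $f^*=0$, then $\cB_\gamma=\{\beta:(1,-\beta)\in\ker H_i\text{ for all }i\}$. By Lemma~\ref{lem:adm}, for small $\dn$ the empirical worst risk is non-negative and has this same zero set. So $\hat\cB_\gamma=\cB_\gamma$.

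In general, it suffices to treat a $\delta$-perturbation $h'$ with small $\delta$. Put $\cB'=\arg\min f'$ and $\rho=\delta^{1/2^{d-1}}\ge\delta$. Both $\cB'$ and $\cB_\gamma$ are invariant under $N$, so we need only consider their points in $N^\perp$. There $f'(x)\ge k^{-1}\sum_ih_i'(x)\ge c\|x\|^2-C$. These points are therefore uniformly bounded, and $|\min f'-f^*|\le C\delta$.

\medskip\noindent\textit{Step 1: Perturbed minimizers are close to $x^*+T$.}
Let $x^*+x\in\cB'\cap N^\perp$. Then $h_i(x^*+x)\le f^*+C\delta$ for all $i$. In particular,
\begin{equation}\label{active}
g_i^Tx+x^TQ_ix\le C\delta\qquad(i\in\cI).
\end{equation}
Build the cones \eqref{cones} from the vertex given by Lemma~\ref{lem:first}, and put $\rho_j=\dist(x,M_j)$. Hoffman's bound and \eqref{active} give $\rho_j\le C\{\delta+\dist(x,K_{S_j})\}$. Thus $\rho_1\le C\delta$.

For $i\in S_{j+1}$ we have $g_i\perp M_j$, so $|g_i^Tx|\le C\rho_j$. By \eqref{active},
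$$\dist(x,K_{S_{j+1}})^2\le C\sum_{i\in S_{j+1}}x^TQ_ix\le C(\delta+\rho_j).$$
Induction gives $\rho_j\le C\delta^{1/2^{j-1}}$. Since $M_d=T$, we obtain $\dist(x,T)\le C\rho$.

\medskip\noindent\textit{Step 2: They are close to $\cB_\gamma$.}
Let $z=P_Tx$. For $i\notin\cI$ we have $h_i(x^*+z)\le f^*+C\rho$ and $h_i(x^*)\le f^*-c$. By convexity, $h_i(x^*+(1-s)z)\le f^*+C\rho-cs$ for $s\in[0,1]$. Take $s$ to be a sufficiently large constant multiple of $\rho$. By \eqref{argmin}, $x^*+(1-s)z\in\cB_\gamma$, and this point is within $C\rho$ of $x^*+x$.

\medskip\noindent\textit{Step 3: Every point of $\cB_\gamma$ is close to $\cB'$.}
Let $\beta\in\cB_\gamma\cap N^\perp$ and $s\in[0,1]$, and put $\tilde x=\lex(h')+(1-s)(\beta-x^*)$. Since $\beta-x^*\in T$, we have $h_i'(\tilde x)=h_i'(\lex(h'))\le\min f'$ for $i\in\cI$. By Lemma~\ref{lem:calm}, $\tilde x$ is within $C\delta$ of $(1-s)\beta+sx^*$. So $h_i'(\tilde x)\le f^*-cs+C\delta$ for $i\notin\cI$. If $s$ is a sufficiently large constant multiple of $\delta$, this is at most $\min f'$. Then $\tilde x\in\cB'$ and $\|\tilde x-\beta\|\le C\delta$.

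\subsection*{Part 2: The lower bounds}
Fix $\lambda\in\Lambda$ that attains the depth $d\ge2$. Let $S=S_1$ be its support, and let $u_1,\dots,u_{d-1}$ be the vectors from the proof of Proposition~\ref{prop:depth}.

\medskip\noindent\textit{Step 1: A distant point with small excess risk.}
We claim that for small $s>0$ there is $z\in K_S$ with $\|z\|\le1$ and
\begin{equation}\label{far}
f(x^*+z)\le f^*+s,\qquad\dist(z,T)\ge c\,s^{1/2^{d-1}}.
\end{equation}
For a constant $a>0$, put
$$t_0=s,\qquad t_j=a\sqrt{t_{j-1}},\qquad z=\sum_{j=1}^{d-1}t_ju_j\in K_S .$$
Each $t_j$ is a constant multiple of $s^{1/2^j}$. So $z\to0$ and $t_{j-1}/t_j\to0$ as $s\to0$. We take $s$ small enough that $t_0\le\dots\le t_{d-1}$, and check each index $i$.

If $i\in S_1$, then $h_i(x^*+z)=f^*$. Next let $i\in S_{j+1}\setminus S_j$ with $1\le j\le d-1$. The vectors $u_l$ with $l>j$ lie in $K_i$ and do not affect $h_i$. All the others satisfy $g_i^Tu_l\le0$, and $g_i^Tu_{j-1}<0$ if $j\ge2$, by \eqref{strict}. Since $t_j^2=a^2t_{j-1}$,
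$$h_i(x^*+z)-f^*\le\begin{cases}Ca^2s,&j=1,\\(Ca^2-c)\,t_{j-1},&j\ge2,\end{cases}$$
where $c,C$ do not depend on $a$. Fix $a$ with $Ca^2\le\min(1,c)$.

For $i\in\cI\setminus S_d$, \eqref{strict} gives $h_i(x^*+z)-f^*\le-ct_{d-1}+Ct_{d-1}^2\le0$ for small $s$. For $i\notin\cI$, continuity gives $h_i(x^*+z)<f^*$ for small $s$. This proves the first part of \eqref{far}. The second holds because $z/t_{d-1}\to u_{d-1}\notin T$.

\medskip\noindent\textit{Step 2: An open set of perturbations produces distant minimizers.}
Define an admissible tuple by $E_i^*=H_i/\gamma$ for $i\in S$ and $E_i^*=0$ for all other $i$, including $i=0$. We claim that there is $r>0$ such that, for all small $t>0$ and all admissible $E$ with $\|E-E^*\|<r$,
\begin{equation}\label{open}
\sup_{\beta\in\cB_\gamma(\theta+tE)}\dist(\beta,\cB_\gamma)\ge c\,t^{1/2^{d-1}} .
\end{equation}
Let $r\le1$ and let $h'$ be the family at $\theta+tE$. The constants below do not depend on $r$, $t$ or $E$. By Lemma~\ref{lem:adm} and \eqref{H}, the functions $h_i'/(1+t)$ for $i\in S$, together with $h_i'$ for $i\notin S$, form a $Crt$-perturbation of $h$.

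We have $\sum_i\lambda_ih_i(x^*+x)=f^*+x^T(\sum_i\lambda_iQ_i)x$. So the minimizers of $\max_{i\in S}h_i$ are exactly the points of $x^*+K_S$. Apply Lemma~\ref{lem:calm} to this subfamily and translate along $K_S$. This shows that $\max_{i\in S}h_i'$ has a minimizer $x^*+y$ with $\|y\|\le Crt$. Its minimum value $m'$ satisfies
$$(1+t)f^*-Crt\le m'\le\min f'.$$

Take $z$ from \eqref{far} with $s=tf^*/2$. For $i\in S$ we have $h_i'(x^*+y+z)=h_i'(x^*+y)\le m'$. For $i\notin S$,
$$h_i'(x^*+y+z)\le(1+t/2)f^*+Crt\le m',$$
once $r$ is fixed so small that $2Cr\le f^*/2$. Hence $x^*+y+z$ minimizes $f'$. Its distance from $\cB_\gamma\subset x^*+T$ is at least $\dist(z,T)-Crt$. As $d\ge2$, this proves \eqref{open}.

\medskip\noindent\textit{Step 3: The plug-in set.}
For Gaussian $Z_i$ and symmetric $F$, the variance of $Z_i^TFZ_i$ is twice the squared Frobenius norm of $\Sigma_i^{1/2}F\Sigma_i^{1/2}$. This is positive when $F\ne0$ and $\ker\Sigma_i\subset\ker F$. So $W$ has full support on the admissible tuples. By the portmanteau theorem,
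$$\liminf_n\P_\theta\left(\|\sqrt n(\hat\theta-\theta)-E^*\|<r\right)\ge\P(\|W-E^*\|<r)>0 .$$
Apply \eqref{open} with $t=n^{-1/2}$.

\medskip\noindent\textit{Step 4: Arbitrary set estimators.}
Let $t=bn^{-1/2}$ for a constant $b>0$, and put $\theta_n=\theta+tE^*\in\Theta$. The matrices $\Sigma_i$ and $\Sigma_i+tE_i^*$ have the same range. On this range, let $\mu_l\in[0,Ct]$ be the eigenvalues of $t\Sigma_i^{-1/2}E_i^*\Sigma_i^{-1/2}$. One observation contributes
$$\tfrac12\sum_l\{\mu_l-\log(1+\mu_l)\}\le Ct^2$$
to the Kullback--Leibler divergence of $\P_{\theta_n}$ from $\P_\theta$. The total is at most $Cb^2$. For small $b$, Pinsker's inequality bounds the total variation distance by $1/2$.

By \eqref{open}, $d_H(\cB_\gamma(\theta_n),\cB_\gamma(\theta))\ge2c\,n^{-1/2^d}$ for some $c>0$ and all large $n$. The two events $\{d_H(\tilde\cB,\cB_\gamma(\vartheta))<c\,n^{-1/2^d}\}$, $\vartheta\in\{\theta,\theta_n\}$, are therefore disjoint. The two error probabilities sum to at least $1/2$. \qed

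\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\subsection*{Part 1: Accuracy}
Algorithm~\ref{alg} can be run on any family, starting from its own space $U$ and index set $J$. We prove the following by induction on $|J|$. For each family $h$ there are $C,\delta_0>0$ such that, if $\delta\le\delta_0$ and $\eta\le\delta^2$, then every output on a $\delta$-perturbation $h'$ is within $C\delta$ of $x^*=\lex(h)$. The error bound of the theorem then follows from Lemma~\ref{lem:adm}, with $\delta$ a constant multiple of $\dn+\sqrt\eta$.

For $J=\emptyset$ both points are $0$. Otherwise let $\lambda,u,i$ and $L=K_i$ come from the first round, and let $x'=\lex(h')$. Clearly $D\le\min f'$, with equality at any multiplier of $h'$. Hence $\max D=\min f'\le C$. Since $u$ minimizes $\sum_j\lambda_jh_j'$,
$$\sum_j\lambda_j(x'-u)^TQ_j'(x'-u)=\sum_j\lambda_jh_j'(x')-D(\lambda)\le\eta\min f'\le C\delta^2 .$$
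We have $\lambda_i\ge1/|J|$, and $Q_i'$ has kernel $L$ with non-zero eigenvalues at least $c$. So $\dist(x'-u,L)\le C\delta$. Put $a'=u-P_Lu$ and $a=x^*-P_Lx^*$. By Lemma~\ref{lem:calm}, $\|x'-x^*\|\le C\delta$, and therefore $\|a'-a\|\le C\delta$.

The final output is $a'$ plus an output of the algorithm on $(h')^{\{i\},a'}$. By Lemma~\ref{lem:restrict}, this family is a $C\delta$-perturbation of $h^{\{i\},a}$, and $\lex(h^{\{i\},a})=P_Lx^*$. We may take $C\ge1$, so the condition on $\eta$ is preserved. The unperturbed family depends only on $h$ and $i$, and the induction hypothesis applies with common constants. Hence the output is within $C\delta$ of $a+P_Lx^*=x^*$.

\subsection*{Part 2: The number of linear systems}
A round with $|J|=1$ needs one linear system. Let $m=|J|-1\ge1$. The function $D$ is non-negative, concave and upper semicontinuous, being an infimum of linear functions that are non-negative on the simplex. It is also lower semicontinuous, because $D(\lambda')\ge D(\lambda)\min_{j:\lambda_j>0}\lambda_j'/\lambda_j$.

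We use the following guarantee \citep[Theorem~2.4]{bubeck}. Let a continuous convex function with values in $[-M,M]$ be defined on a convex body in $\R^m$ that contains a ball of radius $r$ and lies in a ball of radius $R$. After $t\ge2m^2\log(R/r)$ steps, each using at most one value and one subgradient, the ellipsoid method has error at most $2M(R/r)e^{-t/(2m^2)}$. For $m=1$, bisection satisfies the same bound.

Apply this to $-D$, with $M=\max D$, on the simplex in its affine hull, where $R/r=m$. The required accuracy is reached after $\lceil2m^2\log(2m/\eta)\rceil$ steps. There are $k$ rounds, each with one kernel computation. For $\eta=1/n$ this gives $O(k^3\log(kn))$ linear systems. \qed

\end{document}
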